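\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Tr}{Tr}

\title{A mean-value proof of the spectral sandwich for\\
$k$-block averaging kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a shorter proof of the spectral sandwich of Choi and Wang.  For a
finite reversible Markov chain and a partition of its state space, this
theorem bounds the excess of a Frobenius objective over its spectral
relaxation, from above and from below, by multiples of a weighted $k$-means
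error.  We show that the excess \emph{equals} the $k$-means error once the
coordinates of the spectral embedding are reweighted, and that every weight
lies between the eigengap and the spectral width.  Both halves of the
sandwich are thus read off from one identity, whose proof is one line of
algebra.  The constants are unchanged and tied eigenvalues are allowed.  The
two-block, additive-mixture and multi-horizon theorems follow, as does a
smaller approximation factor for a rescaled embedding.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

A slowly mixing Markov chain can often be helped by redrawing its state
inside a block of a partition.  Let $P$ be a reversible kernel with
stationary distribution $\pi$, let $\Pi(x,y)=\pi(y)$, and let $G_\cO$ be the
kernel that redraws from $\pi$ within the blocks of a $k$-block partition
$\cO$.  One would like to choose $\cO$ so that
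\[
    F(\cO)=\|G_\cO P-\Pi\|_{F,\pi}^2
\]
is small.  Kernels of this kind, and the choice of their blocks, are studied
by \citet{ChoiLimWang2025} and \citet{LimChoi2026a,LimChoi2026b}.

\citet{ChoiWang2026} choose $\cO$ by running weighted $k$-means on the
bottom $k-1$ nonconstant eigenfunctions of $P^2$.  Their main theorem, the
spectral sandwich (Theorem~4.2 there), is
\begin{equation}
    L_{k-1}+g\,\delta(\cO)\leq F(\cO)\leq L_{k-1}+W\,\delta(\cO).
    \label{eq:sandwich}
\end{equation}
Here $\delta$ is the $k$-means error, $L_{k-1}$ is the sum of the bottom
$k-1$ eigenvalues, $g$ is the gap that follows them, and $W$ is the spectral
width.  Their proof writes $F-L_{k-1}$ as a difference of two sums, one over
the upper modes and one over the bottom modes.  It matches the total masses
of these sums and then estimates each sum in both directions.

The underlying matrix inequalities have an earlier history.  The lower bound
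is the curvature lemma of \citet[Lemma~4.2]{VuLei2013}, which also has a
two-sum proof.  Bounds of the same type appear in numerical linear algebra
\citep{KovacStrikoVeselic1991,Li2004} and in spectral clustering
\citep{MeilaShortreedXu2005}.  Upper bounds in terms of the spectral width
belong to the majorization theory of Ritz values \citep{ArgentatiEtAl2008}.

The work closest to ours is that of \citet[Lemma~2.6]{ReissWahl2020} on
principal component analysis.  They insert a free shift into the two-sum
formula, and they note that one sum can be made to vanish if the discarded
eigenvalues are all equal.  Our observation is that it can be made to vanish
for \emph{every} spectrum, provided that the shift may depend on the
partition.  The resulting identity is an instance of their formula.  What is
new, as far as we know, is the choice of shift and its use to obtain both
bounds together.  The earlier two-sum proofs are already short and
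elementary, so the saving is modest in length.  It consists in replacing two
separate comparisons of a signed difference by one sum of squares.

Our contributions are the following.
\begin{itemize}
    \item We prove that, for some number $m$ between the smallest and the
    largest of the upper eigenvalues,
    \[
        F(\cO)-L_{k-1}
        =\sum_{j=1}^{k-1}(m-\eta_j)\,\|(I-G_\cO)\phi_j\|_\pi^2,
    \]
    where $(\eta_j,\phi_j)$ are the bottom eigenpairs of $P^2$.  The squared
    norms add up to $\delta(\cO)$ by definition, and their coefficients lie
    in $[g,W]$.  This gives \eqref{eq:sandwich}.

    \item We deduce the other three theorems of \citet{ChoiWang2026} from
    this identity.  For two blocks we also remove the degenerate cases from
    the proof of the threshold property.

    \item We use the coefficients in the identity to improve the factor
    $W/g$ in the rounding guarantee, by rescaling the embedding.
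\end{itemize}

Section~\ref{sec:preliminaries} contains the definitions.
Section~\ref{sec:k-block} proves the sandwich and compares the proof with
earlier ones.  Section~\ref{sec:two-block} specializes to two blocks, and
Section~\ref{sec:other} treats additive mixtures and multi-horizon
objectives.  None of our proofs relies on a result from the papers cited
above.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Reversible kernels and Gibbs kernels}

The state space $\X$ has $n\geq3$ points and carries a probability
distribution $\pi>0$.  We work in the real Hilbert space $\ell^2(\pi)$, where
$\langle f,h\rangle_\pi=\sum_x\pi(x)f(x)h(x)$, and we write $\ell^2_0(\pi)$
for the orthogonal complement of the constant function $\1$.  The kernel $P$
is ergodic and $\pi$-reversible.  In particular, $P^*=P$ and $P\1=\1$.  The
kernel $\Pi$ acts as the orthogonal projection onto the constants.

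Fix an integer $k$ with $2\leq k\leq n-1$.  For a partition
$\cO=\{O_1,\ldots,O_k\}$ of $\X$ into nonempty blocks, put
\[
    (G_\cO f)(x):=\frac1{\pi(O_i)}\sum_{y\in O_i}\pi(y)f(y),
    \qquad x\in O_i.
\]
Being a conditional expectation, $G_\cO$ projects orthogonally onto the
block-constant functions.  Hence $G_\cO\1=\1$ and $\Tr G_\cO=k$.

\subsection{The Frobenius objective}

Let $\|A\|_{F,\pi}^2:=\Tr(A^*A)$, with the adjoint taken in $\ell^2(\pi)$.
Multiplying $\Pi$ on either side by $P$ or by $G_\cO$ leaves it unchanged,
so
\begin{equation}
    F(\cO):=\|G_\cO P-\Pi\|_{F,\pi}^2
    =\Tr(PG_\cO P-\Pi)=\Tr(G_\cO P^2)-1.
    \label{eq:F}
\end{equation}

\subsection{Eigenvalues and the rounding error}

Let $\phi_1,\ldots,\phi_{n-1}$ be any orthonormal basis of $\ell^2_0(\pi)$
with $P^2\phi_j=\eta_j\phi_j$ and
$0\leq\eta_1\leq\cdots\leq\eta_{n-1}<1$.  In the notation of
\citet{ChoiWang2026}, set
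\[
    L_{k-1}:=\sum_{j=1}^{k-1}\eta_j,\qquad
    g:=\eta_k-\eta_{k-1},\qquad
    W:=\eta_{n-1}-\eta_1,
\]
and define the rounding error by
\begin{equation}
    \delta(\cO):=\sum_{j=1}^{k-1}\|(I-G_\cO)\phi_j\|_\pi^2.
    \label{eq:delta}
\end{equation}
Since $G_\cO$ replaces each coordinate by its block mean, this is the
$\pi$-weighted $k$-means error of $\cO$ for the points
$\Phi(x)=(\phi_1(x),\ldots,\phi_{k-1}(x))$.

\section{The \texorpdfstring{$k$}{k}-block case}
\label{sec:k-block}

\subsection{The mean-value identity}

The idea is that replacing all the upper eigenvalues by a suitable average
does not change $F(\cO)$.

\begin{theorem}[Spectral sandwich in mean-value form]
\label{thm:main}
For every $k$-block partition $\cO$ there is $m\in[\eta_k,\eta_{n-1}]$ such
that
\begin{equation}
    F(\cO)-L_{k-1}
    =\sum_{j=1}^{k-1}(m-\eta_j)\,\|(I-G_\cO)\phi_j\|_\pi^2.
    \label{eq:mean-value}
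\end{equation}
In particular,
$L_{k-1}+g\,\delta(\cO)\leq F(\cO)\leq L_{k-1}+W\,\delta(\cO)$.
\end{theorem}

\begin{proof}
Let $a_j:=\langle\phi_j,G_\cO\phi_j\rangle_\pi=\|G_\cO\phi_j\|_\pi^2$.
Computing $\Tr G_\cO$ and \eqref{eq:F} in the basis
$\1,\phi_1,\ldots,\phi_{n-1}$ gives $\sum_ja_j=k-1$ and
$F(\cO)=\sum_j\eta_ja_j$.  Let $m$ be the mean of
$\eta_k,\ldots,\eta_{n-1}$ with weights $a_k,\ldots,a_{n-1}$, or $m=\eta_k$
if these weights all vanish.  Then $\sum_{j\geq k}(\eta_j-m)a_j=0$, so
\[
    F(\cO)=(k-1)m+\sum_{j<k}(\eta_j-m)a_j
          =L_{k-1}+\sum_{j<k}(m-\eta_j)(1-a_j).
\]
Finally, $1-a_j=\|(I-G_\cO)\phi_j\|_\pi^2$, and $g\leq m-\eta_j\leq W$ for
$j<k$.
\end{proof}

Once $F$ has been expanded, the proof uses nothing about the numbers
$\eta_j$ except their order, and nothing about the $\phi_j$ except that they
form an orthonormal basis of $\ell^2_0(\pi)$.  We record this for
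Section~\ref{sec:other}.  For any orthonormal basis $f_1,\ldots,f_{n-1}$ of
$\ell^2_0(\pi)$, any real numbers $\beta_1\leq\cdots\leq\beta_{n-1}$ and any
$k$-block partition $\cO$, there is $m\in[\beta_k,\beta_{n-1}]$ with
\begin{equation}
    \sum_{j=1}^{n-1}\beta_j\langle f_j,G_\cO f_j\rangle_\pi
    =\sum_{j<k}\beta_j
     +\sum_{j<k}(m-\beta_j)\,\|(I-G_\cO)f_j\|_\pi^2.
    \label{eq:general}
\end{equation}

\subsection{Guarantees for the multiway sweep}

The multiway sweep of \citet{ChoiWang2026} uses weighted $k$-means to
produce a nonempty family $\cC$ of $k$-block partitions.  It returns a member
$\widehat\cO$ of $\cC$ with the least value of $F$.  The results below hold
however $\cC$ is produced.  Write
\[
    F_k^*:=\min_{|\cO|=k}F(\cO),\qquad
    \delta_k^*:=\min_{|\cO|=k}\delta(\cO),\qquad
    \overline\delta:=\min_{\cO\in\cC}\delta(\cO).
\]
We first recover their Corollary~4.3, by the same deduction as theirs.

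\begin{corollary}[Algorithmic guarantee]
\label{cor:algorithm}
We have
\begin{equation}
    L_{k-1}+g\,\delta_k^*\leq F_k^*\leq F(\widehat\cO)
    \leq L_{k-1}+W\,\overline\delta.
    \label{eq:chain}
\end{equation}
Hence $0\leq F(\widehat\cO)-F_k^*\leq W\overline\delta-g\delta_k^*$, and the
last quantity is at most $(\rho W-g)\delta_k^*$ if
$\overline\delta\leq\rho\delta_k^*$.  Every minimizer $\cO$ of $\delta$
satisfies $F(\cO)-F_k^*\leq(W-g)\delta_k^*$.
\end{corollary}

\begin{proof}
Use the lower bound of Theorem~\ref{thm:main} at a minimizer of $F$, and the
upper bound at a member of $\cC$ attaining $\overline\delta$.  This gives
\eqref{eq:chain}.  For the last statement, take $\cC=\{\cO\}$.
\end{proof}

If $g>0$ and $\overline\delta\leq\rho\delta_k^*$, then \eqref{eq:chain} gives
$F(\widehat\cO)-L_{k-1}\leq\rho\,(W/g)(F_k^*-L_{k-1})$.  The identity
\eqref{eq:mean-value} shows how to lower this factor.  Multiply the $j$th
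coordinate of $\Phi$ by $\sqrt{\eta_k-\eta_j}$, so that the weighted
$k$-means error becomes
\[
    \widetilde\delta(\cO)
    :=\sum_{j<k}(\eta_k-\eta_j)\,\|(I-G_\cO)\phi_j\|_\pi^2.
\]

\begin{corollary}[Rescaled embedding]
\label{cor:rescaled}
Suppose that $g>0$, and let $\kappa:=(\eta_{n-1}-\eta_{k-1})/g$.  Every
$k$-block partition satisfies
\begin{equation}
    \widetilde\delta(\cO)\leq F(\cO)-L_{k-1}
    \leq\kappa\,\widetilde\delta(\cO).
    \label{eq:rescaled}
\end{equation}
If some member of $\cC$ minimizes $\widetilde\delta$ up to a factor $\rho$,
then $F(\widehat\cO)-L_{k-1}\leq\rho\kappa\,(F_k^*-L_{k-1})$.
\end{corollary}

\begin{proof}
For $j<k$, the coefficients in \eqref{eq:mean-value} satisfy
\[
    1\leq\frac{m-\eta_j}{\eta_k-\eta_j}
    =1+\frac{m-\eta_k}{\eta_k-\eta_j}
    \leq1+\frac{\eta_{n-1}-\eta_k}{g}=\kappa.
\]
This proves \eqref{eq:rescaled}.  It follows that
$F(\widehat\cO)-L_{k-1}\leq\rho\kappa\min_{|\cO|=k}\widetilde\delta(\cO)
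\leq\rho\kappa\,(F_k^*-L_{k-1})$.
\end{proof}

We have $\kappa\leq W/g$, with strict inequality when $\eta_1<\eta_{k-1}$.
The left half of \eqref{eq:rescaled} is contained in
\citet[(2.21)]{ReissWahl2020}.

\subsection{Contrast with the earlier proofs}

In our notation, the formula of \citet{ReissWahl2020} states that, for every
real $\mu$,
\[
    F(\cO)-L_{k-1}
    =\sum_{j<k}(\mu-\eta_j)(1-a_j)+\sum_{j\geq k}(\eta_j-\mu)a_j.
\]
\citet{VuLei2013} and \citet{ChoiWang2026} work with $\mu=0$.  They need a
second expression for $\delta$, as the mass $\sum_{j\geq k}a_j$ on the upper
modes, and two eigenvalue replacements for each inequality.  The full
sandwich therefore takes four replacements.  Rei\ss{} and Wahl obtain the
lower bound by taking $\mu=\eta_k$, discarding the second sum and estimating
the first.  The upper bound would take another pass with $\mu=\eta_{n-1}$.

The proof of Theorem~\ref{thm:main} shares the eigenbasis expansion and the
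trace count $\sum_ja_j=k-1$ with these arguments.  With $\mu=m$, however, the
second sum is zero and nothing is discarded.  What remains is the defining
sum \eqref{eq:delta} with coefficients attached.  The two directions of the
sandwich are never treated separately, and the constants $g$ and $W$ arise as
the endpoints of the range of these coefficients.

\section{The two-block case}
\label{sec:two-block}

Let $k=2$.  We write $G_S$, $F(S)$ and $\delta(S)$ for the objects attached
to the partition $\{S,S^c\}$.  Any unit eigenfunction
$\phi\in\ell^2_0(\pi)$ of $P^2$ with eigenvalue $\eta_1$ can serve as
$\phi_1$, and then $\delta(S)=\|\phi-G_S\phi\|_\pi^2$.

\subsection{Rounding by thresholds}

List the states as $x_1,\ldots,x_n$ in nondecreasing order of $\phi$,
breaking ties arbitrarily, and let $S_j:=\{x_1,\ldots,x_j\}$ for
$1\leq j\leq n-1$.  The next lemma is classical.  As in
\citet[Lemma~3.1]{ChoiWang2026}, it comes from one step of the algorithm of
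\citet{Lloyd1982}.  By choosing the index $j$ directly, we avoid having to
show that the two means are distinct and that the new blocks are nonempty.

\begin{lemma}[Threshold property]
\label{lem:threshold}
For every $\varnothing\neq S\subsetneq\X$ there is $j$ with
$\delta(S_j)\leq\delta(S)$.
\end{lemma}

\begin{proof}
Let $u\leq v$ be the two block means of $\phi$.  Both lie between $\min\phi$
and $\max\phi$, so $\phi(x_j)\leq(u+v)/2\leq\phi(x_{j+1})$ for some
$1\leq j\leq n-1$.  Let $h$ equal $u$ on $S_j$ and $v$ elsewhere.  Then
$h(x)$ is a nearest point of $\{u,v\}$ to $\phi(x)$, while $G_S\phi$ also
takes its values in $\{u,v\}$.  Since $h$ is in the range of the orthogonal
projection $G_{S_j}$,
\[
    \delta(S_j)\leq\|\phi-h\|_\pi^2
    \leq\|\phi-G_S\phi\|_\pi^2=\delta(S).\qedhere
\]
\end{proof}

\subsection{Guarantee for the two-block sweep}

The two-block sweep returns a set $\widehat S$ that minimizes $F$ among
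$S_1,\ldots,S_{n-1}$.  The following is Theorem~3.2 of
\citet{ChoiWang2026}.

\begin{theorem}[Two-block sweep guarantee]
We have
\[
    \eta_1+(\eta_2-\eta_1)\delta_2^*\leq F_2^*\leq F(\widehat S)
    \leq\eta_1+(\eta_{n-1}-\eta_1)\delta_2^*.
\]
Hence $0\leq F(\widehat S)-F_2^*\leq(\eta_{n-1}-\eta_2)\delta_2^*$ and, when
$\eta_2>\eta_1$,
\[
    F(\widehat S)-\eta_1
    \leq\frac{\eta_{n-1}-\eta_1}{\eta_2-\eta_1}\,(F_2^*-\eta_1).
\]
\end{theorem}

\begin{proof}
Let $\cC$ consist of the partitions $\{S_j,S_j^c\}$.
Lemma~\ref{lem:threshold} gives $\overline\delta=\delta_2^*$, so the first
display is \eqref{eq:chain}.  The second claim follows by subtracting its
outer terms, and the third by eliminating $\delta_2^*$ between its outer
inequalities.
\end{proof}

\section{Additive mixtures and multi-horizon objectives}
\label{sec:other}

Theorems~5.2 and~6.2 of \citet{ChoiWang2026} correspond to two further
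choices of the numbers $\beta_j$ in \eqref{eq:general}.

\subsection{The additive mixture}

Let $\psi_1,\ldots,\psi_{n-1}$ be an orthonormal eigenbasis of $P$ on
$\ell^2_0(\pi)$, with eigenvalues $\lambda_1\leq\cdots\leq\lambda_{n-1}$.
Define
\begin{align*}
    H(\cO)&:=\bigl\|\tfrac12(P+G_\cO)-\Pi\bigr\|_{F,\pi}^2,
    &\delta_P(\cO)&:=\sum_{j<k}\|(I-G_\cO)\psi_j\|_\pi^2,\\
    C_{P,k}&:=\tfrac14\bigl(\Tr(P^2)+k-2\bigr),
    &L_H&:=C_{P,k}+\tfrac12\sum_{j<k}\lambda_j.
\end{align*}

\begin{theorem}[Additive-mixture spectral sandwich]
\label{thm:mixture}
Every $k$-block partition satisfies
\[
    \tfrac12(\lambda_k-\lambda_{k-1})\,\delta_P(\cO)
    \leq H(\cO)-L_H
    \leq\tfrac12(\lambda_{n-1}-\lambda_1)\,\delta_P(\cO).
\]
\end{theorem}

\begin{proof}
Expanding the square gives
\[
    H(\cO)=\tfrac14\Tr(P^2)+\tfrac12\Tr(G_\cO P)+\tfrac k4-1
    =C_{P,k}+\sum_{j=1}^{n-1}\frac{\lambda_j}2
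      \langle\psi_j,G_\cO\psi_j\rangle_\pi.
\]
Apply \eqref{eq:general} with $f_j=\psi_j$ and $\beta_j=\lambda_j/2$.  Its
coefficients $m-\beta_j$ lie between the two stated constants.
\end{proof}

\subsection{Several horizons}

For a summable sequence of weights $w_t\geq0$, define
\[
    F_\star(\cO):=\sum_{t\geq1}w_t\|G_\cO P^t-\Pi\|_{F,\pi}^2,\qquad
    \beta_j^\star:=\sum_{t\geq1}w_t\eta_j^t,\qquad
    L_\star:=\sum_{j<k}\beta_j^\star.
\]
Finitely supported weights give the finite-horizon objective.  The weights
$w_t=\gamma^{t-1}$, with $0\leq\gamma<1$, give the discounted one.

\begin{theorem}[Multi-horizon spectral sandwich]
\label{thm:horizon}
Every $k$-block partition satisfies
\[
    (\beta_k^\star-\beta_{k-1}^\star)\,\delta(\cO)
    \leq F_\star(\cO)-L_\star
    \leq(\beta_{n-1}^\star-\beta_1^\star)\,\delta(\cO).
\]
\end{theorem}

\begin{proof}
The calculation \eqref{eq:F} holds with $P^t$ in place of $P$.  Summing over
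$t$ gives
$F_\star(\cO)=\sum_j\beta_j^\star\langle\phi_j,G_\cO\phi_j\rangle_\pi$.  The
$\beta_j^\star$ are finite and nondecreasing, because the $\eta_j$ are
nondecreasing and lie in $[0,1]$.  Apply \eqref{eq:general} with
$f_j=\phi_j$ and $\beta_j=\beta_j^\star$.
\end{proof}

The proof of Corollary~\ref{cor:algorithm} uses only the sandwich.  Applied
to Theorems~\ref{thm:mixture} and~\ref{thm:horizon}, it therefore also gives
the algorithmic guarantees for $H$ and $F_\star$ in
\citet[Corollaries~5.3 and~6.3]{ChoiWang2026}.

\end{document}
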